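# The Arithmetic of Optimal Privacy Noise for Relative Risk and Odds Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private relative risk or odds ratio is usually obtained by perturbing two event counts and then forming the ratio. We ask how small the privacy-induced error can be when any $\varepsilon$-differentially private mechanism is allowed. The answer depends on the arithmetic of one number $\theta$, which for the relative risk with equal groups is the relative risk itself. We prove that the optimal error is Hölder continuous in $\theta$ with exponent $2/3$, and that at each rational point it is either Lipschitz or has a downward cusp of exactly this order. A fraction is a cusp for some $\varepsilon$ if and only if its numerator and denominator are both odd. The points $1,\frac13,\frac15,\dots$ are cusps for every $\varepsilon$. We find the unique optimal noise at these points, and at every fraction once $\varepsilon$ is large. Under strong privacy, the excess over the error of a single count converges to a quadratic in Thomae's function. Adding geometric noise to each count is never optimal, but for almost every $\theta$ its loss is doubly exponentially small in $\varepsilon$.

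## 1 Introduction

The relative risk (RR) and the odds ratio (OR) summarize a $2\times2$ table by a single number. Shoham and Ligett [11] study inference for both when each event count receives independent noise to ensure differential privacy (DP). They split the variance of the resulting estimator into a sampling term and a perturbation term. For the log RR, the perturbation term is $\sigma^2(1/\widetilde X^2+1/\widetilde Y^2)$, where $\sigma^2$ is the noise variance and $\widetilde X,\widetilde Y$ are the released counts.

A curator who knows that the ratio is the target need not perturb the counts separately. How small can the perturbation term then be? One participant moves the log RR by about $1/X$ or about $1/Y$, and by nothing in between. The noise therefore has to hide two step sizes, whose quotient $\theta$ can be any positive real number.

We show that the best achievable error depends on the arithmetic of $\theta$. After a routine reduction to a problem about additive noise (Lemma 1), we solve that problem exactly in two infinite families (Theorem 1). Our main result describes the optimum near every rational $\theta$, where parity decides whether a cusp can occur (Theorem 2). For example, with equal groups the optimal error has a cusp at $RR=3$ for every $\varepsilon$, and at $RR=2$ for none. We then determine how much is lost by perturbing the counts separately (Theorems 3 and 4). Section 4 gives numerical values.

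**Related work.** Geometric noise is optimal for one count [6], which covers the case $\theta=1$. Staircase noise is optimal when every shift up to the sensitivity must be hidden [5]. That is a stronger requirement than ours, and its solution does not depend on $\theta$. Linear programming has been used to optimize mechanisms on finite graphs [1] and on finite answer sets [8].

The closest work is that of Harrison and Manurangsi [7, App. A.5]. They consider queries that can change only by finitely many amounts, and they improve on sensitivity-based noise by adding one scaled geometric variable for each amount. With two amounts, this is geometric noise on each count. To our knowledge, the optimum for two arbitrary amounts has not been studied. We show that their mechanism can always be improved, and we bound the improvement from both sides.

Some of our ingredients are known. The law in Theorem 1 is an inverse sensitivity mechanism [2] without the usual factor $1/2$ in the exponent. The upper bound in Theorem 3 uses Tulap noise [3] and its lattice version. Our continuity argument fills gaps with a small Laplace variable, as in [7, Thm. 21]. Singularities at rationals recall Mather's minimal average action [10], although we use nothing from that theory.

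## 2 Preliminaries

We write $|z|$ for the $\ell_1$ norm on $\mathbb Z^2$, and $\tau_\beta\mu$ for the translate of a measure $\mu$ by $\beta$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

### 2.1 The ratio statistics

Let $X\sim\mathrm{Bin}(n_x,p_x)$ and $Y\sim\mathrm{Bin}(n_y,p_y)$ be independent, with $p_x,p_y\in(0,1)$ and $n=n_x+n_y$. The non-private estimator is
$$\widehat\ell(X,Y)=g(X/n_x)-g(Y/n_y),$$
where $g=\log$ for the RR and $g=\operatorname{logit}$ for the OR. As in [11], the counts are first clipped to $[1,n_x-1]$ and $[1,n_y-1]$. The *perturbation error* of a private estimator $\widetilde\ell$ is $\mathbb E(\widetilde\ell-\widehat\ell)^2$.

### 2.2 Differential privacy

Group sizes are public, and neighboring tables differ by one in one event count. Put $q=e^{-\varepsilon}$. A mechanism is $\varepsilon$-DP if every output event has at least $q$ times the probability that it has under any neighboring table. Privacy parameters add under adaptive composition [4].

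*Geometric noise* $G$ has $\mathbb P(G=k)\propto q^{|k|}$ on $\mathbb Z$. Its variance is
$$v=\frac{2q}{(1-q)^2},$$
which is smaller than the variance $2/\varepsilon^2$ of Laplace noise.

## 3 Theoretical results

We first identify the quantity to be minimized. We then describe its minimizers and its singularities, and finally compare it with the usual release.

### 3.1 Setting

Fix $\varepsilon$, and let $n\to\infty$ with $n_x/n\to\lambda\in(0,1)$. Asymptotically, one participant changes $n\widehat\ell$ by $\pm a$ or $\pm b$, where
$$a=\frac{g'(p_x)}{\lambda},\qquad b=\frac{g'(p_y)}{1-\lambda}.$$
Put $\theta=b/a$. For the RR with equal groups, $\theta=p_x/p_y$.

Call a finite measure $\mu$ on $\mathbb R$ *admissible* for $(a,b)$ if $q\,\tau_\beta\mu\le\mu$ for each *step* $\beta\in\{\pm a,\pm b\}$. A random variable $T$ has an admissible law exactly when $aX-bY+T$ is $\varepsilon$-DP. Define
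$$V(a,b)=V_\varepsilon(a,b)=\min\{\mathbb ET^2:\ T\text{ is admissible for }(a,b)\}.$$
The minimum is attained, since bounded second moments give tightness and admissibility survives weak limits. Translates of admissible laws are admissible, so every admissible law has variance at least $V$. The function $V$ is symmetric and $V(a,b)=a^2V(1,\theta)$, so it suffices to study $\theta\le1$.

Geometric noise on each count gives $V(a,b)\le v(a^2+b^2)$. Up to the factor $n^{-2}$, this bound is the perturbation term of [11] with $\sigma^2=v$.

**Lemma 1 (Least perturbation error).** *Every sequence of $\varepsilon$-DP estimators satisfies $\liminf n^2\,\mathbb E(\widetilde\ell-\widehat\ell)^2\ge V(a,b)$ at every $(p_x,p_y)$. A single sequence attains the limit $V(a,b)$ at every $(p_x,p_y)$.*

*Proof.* Write $\widetilde\ell=M(X,Y)$ and $R_n=n(\widetilde\ell-\widehat\ell)$. We may assume that the lower limit is finite, and pass to a subsequence that attains it and on which $R_n$ converges in law to some $T$. The total variation distance between $X$ and $X+1$ tends to zero. Hence, for bounded Lipschitz $\varphi\ge0$,
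$$\begin{aligned}\mathbb E\varphi(R_n)+o(1)&=\mathbb E\varphi\big(n[M(X+1,Y)-\widehat\ell(X+1,Y)]\big)\\&\ge q\,\mathbb E\varphi\big(n[M(X,Y)-\widehat\ell(X+1,Y)]\big)=q\,\mathbb E\varphi(R_n-a)+o(1).\end{aligned}$$
The other three steps are handled in the same way. So $T$ is admissible, and Fatou's lemma gives the lower bound.

For attainment, release both counts with geometric noise at level $\varepsilon_n=n^{-1/4}$, and clip them to obtain $(x_0,y_0)$. Let $(a_0,-b_0)$ be the gradient of $n[g(x/n_x)-g(y/n_y)]$ at that point. Draw $T$ from an optimal law for $(a_0,b_0)$ at level $\varepsilon-\varepsilon_n$, and output
$$\widetilde\ell=\widehat\ell(x_0,y_0)+\frac{a_0(X-x_0)-b_0(Y-y_0)+T}{n}.$$
This is $\varepsilon$-DP by composition. Outside an event of superpolynomially small probability, Taylor's theorem gives $|R_n-T|\le C[(X-x_0)^2+(Y-y_0)^2]/n$. On that event, $R_n-T$ is polynomially bounded. Thus $\mathbb E(R_n-T)^2=O(1/n)$. Finally, $\mathbb ET^2=\mathbb EV_{\varepsilon-\varepsilon_n}(a_0,b_0)\to V_\varepsilon(a,b)$, by the same truncation and the continuity in Theorem 2(a). ∎

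### 3.2 Optimal noise and cusps

From now on, $r\ge s\ge1$ are coprime integers. For $k\in\mathbb Z$, let
$$\|k\|=\min\{|i|+|j|:\ ri+sj=k\}.$$
The *word-length law* $\omega$ on $\mathbb Z$ has $\omega(k)\propto q^{\|k\|}$. It is admissible for $(r,s)$.

**Theorem 1 (Exact optimizers).** *The word-length law is the unique optimal law for $(r,s)$ in each of the following cases.*

*(i) $4v(r^2+s^2)<1$. This holds whenever $\varepsilon\ge3+2\log r$.*

*(ii) $s=1$, $r=2m+1$ is odd, and $\varepsilon>0$ is arbitrary. In this case*
$$V(1,1/r)=v+\frac1{r^2}\cdot\frac{\sum_{|u|\le m}u^2q^{|u|}}{\sum_{|u|\le m}q^{|u|}}.$$

Call $\theta_0$ a *cusp* if $V(1,\theta)-V(1,\theta_0)\asymp|\theta-\theta_0|^{2/3}$ as $\theta\to\theta_0$ from either side. A cusp is in particular a strict local minimum.

**Theorem 2 (Cusps and parity).** *Let $\varepsilon>0$.*

*(a) $V_\varepsilon(a,b)$ is locally Hölder of order $2/3$ in $(a,b)$ and locally Lipschitz in $\varepsilon$, with locally uniform constants.*

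*(b) Either $s/r$ is a cusp, or $V(1,\theta)-V(1,s/r)=O(|\theta-s/r|)$.*

*(c) If $r$ or $s$ is even, then $s/r$ is not a cusp.*

*(d) If $r$ and $s$ are odd and the optimal law is unique, then $s/r$ is a cusp. In particular, this holds for all $\varepsilon$ when $s=1$, and for all $\varepsilon\ge3+2\log r$ in general.*

*(e) With $\kappa=v\coth(\varepsilon/2)$, as $\theta\to1$,*
$$V(1,\theta)=v+(1+o(1))\Big(\tfrac34\,\kappa\,|\theta-1|\Big)^{2/3}.$$

Thus, at every privacy level, the optimal error has infinitely many strict local minima. Increasing the influence of one group can lower the cost of privacy.

The proofs are in the Appendix. The idea behind Theorem 2 is as follows. At a rational $\theta$, some combinations of the two steps return to their starting point. The privacy constraint can be tight along an entire such cycle only if the cycle has even length, and this is where parity enters. When $\theta$ moves by $\eta$, the cycle fails to close by an amount of order $\eta$. A nearly optimal law must then be almost invariant under this small shift, so its atoms have to spread out. Spreading them over a width $\zeta$ costs about $\zeta^2+|\eta|/\zeta$, whose minimum is of order $|\eta|^{2/3}$.

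### 3.3 When is it enough to perturb each count?

Let $\mathrm{Th}$ be Thomae's function, equal to $1/r$ at $s/r$ and to $0$ at irrational points.

**Theorem 3 (Strong privacy).** *For $0<\theta\le1$ and every $\varepsilon$,*
$$0\le V(1,\theta)-v\le\frac{1-\mathrm{Th}(\theta)^2}{12}.$$
*As $\varepsilon\to0$, the middle term converges to the upper bound.*

Since $v\sim2/\varepsilon^2$, separate noise loses a factor tending to $1+\theta^2$ under strong privacy. Under weak privacy, its loss depends on how well $\theta$ is approximated by fractions. Define
$$\Gamma=(1+\theta^2)v-V(1,\theta),\qquad D(x)=\min\{i+j:\ i,j\in\mathbb Z_{\ge1},\ |i-j\theta|\le x\}.$$

**Theorem 4 (The loss from separate noise).** *Let $0<\theta\le1$. For every $\varepsilon$,*
$$\Gamma\ge\frac{1-q}{32}\,q^{D(\sqrt q/4)}>0.$$
*If $5\sqrt q<\theta$, then also $\Gamma\le4\sum_{k\ge D(5\sqrt q)/2}k^3q^k$. As $\varepsilon\to\infty$:*

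- *$\Gamma\asymp e^{-\varepsilon\lceil(r+s)/2\rceil}$ for $\theta=s/r$;*
- *$\log(1/\Gamma)\asymp\varepsilon e^{\varepsilon/2}$ for badly approximable $\theta$;*
- *$\log\log(1/\Gamma)\sim\varepsilon/2$ for almost every $\theta$.*

## 4 Numerical evaluation

Table 1 compares the optimum from Theorem 1 with three known mechanisms. The staircase column uses the minimal variance $[(q(1+q)/2)^{2/3}+q]/(1-q)^2$ from [5]. All entries are evaluations of closed formulas.

| $\theta$ | $\varepsilon$ | Laplace on each count | Geometric on each count | Staircase | Optimum |
|---|---|---|---|---|---|
| 1 | 0.5 | 16.000 | 15.671 | 7.917 | 7.835 |
| 1 | 1 | 4.000 | 3.683 | 1.918 | 1.841 |
| 1 | 2 | 1.000 | 0.724 | 0.423 | 0.362 |
| 1/3 | 0.5 | 8.889 | 8.706 | 7.917 | 7.896 |
| 1/3 | 1 | 2.222 | 2.046 | 1.918 | 1.888 |
| 1/3 | 2 | 0.556 | 0.402 | 0.423 | 0.386 |

*Table 1. Limiting perturbation error, in units of $a^2/n^2$.*

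A trial with equal groups and no effect has $\theta=1$. There, Laplace noise on each count costs more than twice the optimum.

The arithmetic effects are smaller. For $\varepsilon\le1$, Theorem 3 shows that Tulap noise, of variance $v+\frac1{12}$, is within $4.6\%$ of optimal for every $\theta\le1$. The cusps can also be narrow: at $\varepsilon=1$, the leading term in Theorem 2(e) already reaches $\frac1{12}$ at $|\theta-1|\approx0.008$.

## 5 Conclusion

The least error that pure DP adds to a relative risk or odds ratio is a continuous function of the event probabilities, with cusps governed by parity. Perturbing each count is never exactly optimal, and rational approximation determines how close it comes under weak privacy. These results concern the large-sample limit at fixed $\varepsilon$, where the perturbation error is of lower order than the sampling error.

We have no closed form for $V$ at general $(\theta,\varepsilon)$. We also leave open whether an odd fraction with $s>1$ is a cusp for all, or all but finitely many, values of $\varepsilon$.

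# Appendix

Two observations are used throughout. First, admissibility for integer steps passes to almost every conditional law given $T \bmod 1$. Second, if a summable $f>0$ on $\mathbb Z^2$ has ratios in $[q,1/q]$ across grid edges, then its image under $z\mapsto az_1\pm bz_2$ is admissible for $(a,b)$.

## A Proof of Theorem 1

**Case (i).** Here $V\le v(r^2+s^2)<\frac14$. Let $\mu$ be optimal, and let $\mu_0\ne0$ be its restriction to $[-\frac12,\frac12)$. Iterating admissibility gives $\mu\ge q^{\|k\|}\tau_k\mu_0$. These measures live on disjoint intervals, so $\mu$ dominates their sum. The remainder lives on $|t|\ge\frac12$, where $t^2>V$. By the symmetry of $\omega$,
$$0=\int(t^2-V)\,d\mu\ \ge\ \Big(\sum_kq^{\|k\|}\Big)\int(\operatorname{Var}\omega-V+u^2)\,d\mu_0(u)\ \ge\ 0.$$
So $\mu_0$ is concentrated at $0$ and the remainder vanishes. That is, $\mu=\omega$.

**Case (ii).** We use summation by parts on a rooted tree whose edges are steps. Given a function $w$, let $S(k)$ be the sum of $q^{\,\mathrm{depth}(l)-\mathrm{depth}(k)}w(l)$ over $k$ and all its descendants $l$. For admissible $f$ with $\sum f|w|<\infty$,
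$$\sum_k f(k)w(k)=f(\text{root})S(\text{root})+\sum_{k\ne\text{root}}\big[f(k)-qf(\text{parent of }k)\big]S(k),\tag{1}$$
and every bracket is nonnegative.

For $|u|\le m$ we have $\|u+jr\|=|u|+|j|$. So $\omega$ is the law of $rG+W$, where $W$ is independent of $G$ with $\mathbb P(W=u)\propto q^{|u|}$ on $|u|\le m$. Put $\sigma^2=\mathbb EW^2\le m^2$ and $V^*=r^2v+\sigma^2$. We claim that every admissible integer-valued $K$ satisfies
$$\mathbb EK^2\ge V^*,\qquad \mathbb EK(K-1)\ge V^*,\tag{2}$$
with equality in the first inequality only if $K\sim\omega$. We will use the bound
$$(1-q)\sum_{i\ge0}q^i(y+ir)^2\ \ge\ r^2\big(v+\tfrac14\big)\ \ge\ V^*+\tfrac14\qquad(y\ge r/2),\tag{3}$$
whose first inequality is an equality at $y=r/2$.

*First inequality.* Take $w(k)=k^2-V^*$. Use the tree rooted at $0$ with spine $-m,\dots,m$ and two rays $u\pm r,u\pm2r,\dots$ attached to each spine vertex $u$. By (3), $S>0$ on the rays. At a spine vertex $\pm j$ with $j\ge1$, $S$ is a positive multiple of $\mathbb E[W^2\mid W\ge j]-\sigma^2>0$. Also $S(0)=0$. So (1) gives the inequality, and equality forces every bracket to vanish.

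*Second inequality.* Take $w(k)=(k-\frac12)^2-\frac14-V^*$. Let $H$ be the tree rooted at $1$ with spine $1,\dots,m+1$, both rays at each of $1,\dots,m$, and only the positive ray at $m+1$. Then $H$ and $1-H$ partition $\mathbb Z$, and $w(1-k)=w(k)$. A vertex $k\in H$ has depth $\|1-k\|=\|k\|-1$. Therefore
$$0=\sum_{k\in\mathbb Z}q^{\|k\|}w(k)=(1+q)S(1).$$
By (3), $S\ge0$ on the rays. A spine vertex $u$, together with its rays, contributes to $S(1)$ a positive multiple of $u(u-1)-\sigma^2$. These contributions sum to zero and change sign at most once, from negative to positive. Their tail sums are therefore nonnegative, so $S\ge0$ on the spine. Applying (1) to $H$ and to $1-H$ proves (2).

For $0\le c\le\frac12$, (2) gives
$$\mathbb E(K-c)^2=(1-2c)\,\mathbb EK^2+2c\,\mathbb EK(K-1)+c^2\ge V^*+c^2.$$
By symmetry, the same bound holds for $-\frac12\le c\le0$. Conditioning on $T\bmod1$, every admissible $T$ satisfies
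$$\mathbb ET^2\ge V^*+\mathbb E\operatorname{dist}(T,\mathbb Z)^2.\tag{4}$$
This proves optimality, and the equality case of (2) proves uniqueness. ∎

## B Proof of Theorem 2

### Part (a)

**Lemma 2 (Repair).** *Let $\mu,\xi$ be finite measures with $q\tau_\beta\mu\le\mu+\xi$ for every step $\beta$. Then $\mu+\xi'$ is admissible for some $\xi'\ge0$ with $\int(1+t^2)\,d\xi'\le C\int(1+t^2)\,d\xi$. The constant is locally uniform in $(a,b,\varepsilon)$.*

*Proof.* Let $\nu$ be the law of $aG_1+bG_2$, with independent geometric variables at level $\varepsilon/2$. Then $q\tau_\beta\nu\le\sqrt q\,\nu$, and $\nu$ has mass at least $p=\tanh^2(\varepsilon/4)$ at $0$. Put $\xi'=\xi*\nu/[p(1-\sqrt q)]$. Then $\xi'-q\tau_\beta\xi'\ge(1-\sqrt q)\xi'\ge\xi$. ∎

Take an optimal law for $(a,b,\varepsilon)$, and let $\mu$ be its convolution with a Laplace law of scale $\zeta$. For nearby $(a',b',\varepsilon')$, put $\eta=|a-a'|+|b-b'|$. Each new step $\beta'$ satisfies
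$$e^{-\varepsilon'}\tau_{\beta'}\mu\le e^{\eta/\zeta+|\varepsilon-\varepsilon'|}\mu.$$
Applying Lemma 2 and normalizing gives
$$V_{\varepsilon'}(a',b')\le V_\varepsilon(a,b)+2\zeta^2+O(\eta/\zeta+|\varepsilon-\varepsilon'|).$$
Take $\zeta=\eta^{1/3}$, with no smoothing if $\eta=0$, and then exchange the two parameter triples. ∎

### Part (b)

Write $V=V(r,s)$ and $\Delta=V(r,s+\eta)-V$, where $\eta\to0$. Constants may depend on $r,s,\varepsilon$.

On $\mathbb Z$, or on any coset of it, join $k$ to $k+r$ and to $k+s$. This graph is the quotient of the square grid by the vector $P=(s,-r)$, so it is drawn without crossings on a cylinder. A closed walk lifts to a grid path from some $z$ to $z+jP$, and we call $j$ its *winding number*. By a cycle we mean a simple cycle. Being a simple closed curve on a cylinder, a cycle has $|j|\le1$.

**Step 1: finitely many candidates.** Write an admissible law on $\mathbb Z$ as $f=q^F$, so that $F$ changes by at most one along each edge. The integer-valued functions $h_x=\lceil F-x\rceil$ have the same property, and
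$$\int_0^1q^{x+h_x}\,dx=f\int_0^1q^x\,dx.$$
Let $I$ be the set of integers of absolute value at most $\sqrt{V+1}+1$. For $h=h_x$, put $\bar h(k)=\min_{l\in I}(h(l)+\|k-l\|)$. Then $\bar h\ge h$, with equality on $I$.

Up to additive constants, only finitely many $\bar h$ can arise. Let $\nu_1,\dots,\nu_J$ be the admissible laws proportional to the corresponding $q^{\bar h}$. Every integer has a shortest representation $ri+sj$ with $|j|<r$, so $\|k+r\|=\|k\|+1$ for large $k$. Hence
$$\nu_i(\pm(k+r))=q\,\nu_i(\pm k)\quad\text{for all large }k.\tag{5}$$

Now condition on $T\bmod1$, with representatives in $[-\frac12,\frac12)$. It follows that every admissible measure on $\mathbb R$ is a mixture of translates of the $\nu_i$, plus a nonnegative remainder on which $t^2-V\ge1$. A translate of $\nu_i$ with mean $x$ integrates $t^2-V$ to $\operatorname{Var}\nu_i-V+x^2\ge0$.

Call the centered translate of $\nu_i$ *basic* if $\operatorname{Var}\nu_i=V$. The optimal laws are exactly the mixtures of basic laws. Let $\Lambda$ be the union of the finitely many cosets of $\mathbb Z$ that carry basic laws. An edge $(y,y')$ in such a coset is *rigid* if it can be oriented so that every basic law $\nu$ on that coset has $\nu(y')=q\nu(y)$.

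We will show that $\Delta\asymp|\eta|^{2/3}$ if every coset in $\Lambda$ contains a cycle of rigid edges with nonzero winding number, and that $\Delta=O(|\eta|)$ otherwise.

**Step 2: stability.** Fix $\delta>0$ such that distinct points of $\Lambda$ are more than $4\delta$ apart, and every nonzero $\operatorname{Var}\nu_i-V$ is at least $2\delta^2$. Define:

- $\bar d(t)=\min\{\operatorname{dist}(t,\Lambda),\delta\}$;
- $\chi$, equal to $1$ on $[-\delta,\delta]$, zero outside $[-2\delta,2\delta]$, and linear in between;
- $\psi$, either zero or $\chi(t-y')-q\chi(t-y)$ for a rigid edge oriented as above.

Every measure $\mu$ admissible for $(r,s)$ satisfies
$$\int\big(t^2-V-\bar d^{\,2}-\delta^2\psi\big)\,d\mu\ge0.\tag{6}$$
Indeed, a basic law translated by $|x|\le2\delta$ integrates $t^2-V$ to $x^2$, $\bar d^{\,2}$ to at most $x^2$, and $\psi$ to zero. Every other component from Step 1 integrates $t^2-V$ to at least $2\delta^2$ per unit mass, while $\bar d^{\,2}+\delta^2\psi\le2\delta^2$.

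**Step 3: perturbing the step.** Let $T\sim\mu$ be optimal for $(r,s+\eta)$. Fix a locally finite, $1$-periodic grid with gaps at most $\delta$ that contains $\Lambda+\{0,\pm\delta,\pm2\delta\}$. Round $T$ at random to an adjacent grid point $T'$, with $\mathbb E[T'\mid T]=T$.

We have $\mathbb P(T'=y)=\mathbb EB_y(T)$ for hat functions $B_y$ with a common Lipschitz constant. Hence, for $\beta\in\{\pm r,\pm s\}$,
$$q\,\mathbb P(T'+\beta=y)\le\mathbb P(T'=y)+C|\eta|\,\mathbb P(|T-y|\le s+1).$$
The last term defines a measure on the grid with mass and second moment $O(|\eta|)$. By Lemma 2, the law of $T'$ satisfies (6) up to an error $O(|\eta|)$.

The function $\psi$ is affine on every grid cell. On cells within $\delta$ of $\Lambda$, so is $t^2-\bar d^{\,2}$. On the remaining cells $\bar d=\delta$, and rounding adds at most $\delta^2/4$ to the second moment. Therefore
$$\tfrac34\,\mathbb E\bar d(T)^2+\delta^2\,\mathbb E\psi(T)\le\Delta+C|\eta|.\tag{7}$$
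Taking $\psi=0$ shows that $\Delta\ge-C|\eta|$ in all cases.

**Step 4: some coset has no winding rigid cycle.** Identify this coset with $\mathbb Z$, and let $\bar\nu$ be the average of its basic laws. Across a nonrigid edge, the ratio of the two masses lies strictly between $q$ and $1/q$. By (5), these ratios take only finitely many values.

Choose a spanning tree of the graph that contains a spanning tree of each component of the rigid edges. Lift it to the grid, obtaining points $z(k)$ with $rz_1(k)+sz_2(k)=k$. Every grid point is uniquely of the form $z(k)+jP$. Along an edge, $j$ changes by the winding number of the cycle that the edge closes in the tree, or by zero for a tree edge. So $j$ is constant along rigid edges and changes by at most one along the others.

For small $\gamma>0$, the weights $\bar\nu(k)e^{-\gamma|j|}$ therefore have ratios in $[q,1/q]$ across all grid edges. Let $Z\in\mathbb Z^2$ have law proportional to these weights. Then $rZ_1+sZ_2$ has law $\bar\nu$, whose variance is $V$. By (5), all but finitely many $r$-edges are rigid, so $z_2(k)$ is bounded and $Z_2$ has finite variance. Hence
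$$V(r,s+\eta)\le\operatorname{Var}(rZ_1+sZ_2+\eta Z_2)=V+O(|\eta|).$$
Together with Step 3, this gives $\Delta=O(|\eta|)$.

**Step 5: every coset has a winding rigid cycle.** Fix one such cycle in each coset. With $C$ from (7), put $\Delta'=\Delta+(C+1)|\eta|$ and $\zeta=2\sqrt{\Delta'}$. Then $\Delta'\ge|\eta|$, and $\Delta'\to0$ by part (a). Thus $\zeta\to0$ and $|\eta|=o(\zeta)$.

By (7), $\mathbb P(\operatorname{dist}(T,\Lambda)>\zeta)\le\frac13$. Since $\mathbb ET^2$ is bounded, with probability at least $\frac13$ the variable $T$ is within $\zeta$ of a fixed finite subset of $\Lambda$. Apply admissibility along a path of bounded length from that subset to the chosen cycle in the same coset. We obtain a vertex $y_0$ of a chosen cycle and a constant $c_0>0$ with
$$\mathbb P(|T-y_0|\le2\zeta)\ge c_0.$$

Write this cycle as $y_0,y_1,\dots,y_L=y_0$. Let $y_0'=y_0,y_1',\dots,y_L'$ be the same walk with the steps $\pm s$ replaced by $\pm(s+\eta)$. Orient it so that $y_L'=y_0+r|\eta|$.

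Let $\varphi$ rise linearly from $0$ to $1$ on $[-3\zeta,3\zeta]$, equal $1$ up to $\delta/4$, fall linearly to $0$ at $\delta/2$, and vanish elsewhere. Put $A_j=\mathbb E\varphi(T-y_j')$.

Suppose that the basic masses decrease from $y_j$ to $y_{j+1}$. The measure $\pi=\mu-q\tau_{y'_{j+1}-y'_j}\mu$ is nonnegative. So, by (7) for this edge,
$$\begin{aligned}0\le A_{j+1}-qA_j&=\int\varphi(t-y'_{j+1})\,d\pi\le\int\chi(t-y_{j+1})\,d\pi\\&=\mathbb E\psi(T)+O(|\eta|)\le O(\Delta').\end{aligned}$$
If the masses increase, the same holds with $j$ and $j+1$ exchanged. The factors $q^{\pm1}$ multiply to one around the cycle, and hence $A_0-A_L=O(\Delta')$.

On the other hand, the two slopes of $\varphi$ give
$$A_0-A_L\ge\frac{c_0\,r|\eta|}{6\zeta}-\frac{4r|\eta|}{\delta}.$$
Thus $|\eta|=O(\Delta'^{\,3/2})$, so $\Delta$ is at least a positive multiple of $|\eta|^{2/3}$. Part (a) gives the matching upper bound. ∎

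### Parts (c) and (d)

A rigid cycle has as many increases as decreases, so its length is even. A cycle with winding number $\pm1$ has length congruent to $r+s$ modulo $2$. If $r+s$ is odd, no rigid cycle can wind. This proves (c).

Now let $r,s$ be odd, and suppose that the optimal law is unique. It is then basic, so after a translation it is proportional to $q^h$ for an integer-valued $h$ on $\mathbb Z$. Every edge changes the parity of $k$. The edges on which $h$ is constant are therefore exactly the boundary edges of $A=\{k:h(k)\equiv k \pmod 2\}$.

If such an edge existed, multiplying the law on $A$ by $1\pm x$, for small $x$, would preserve admissibility. The two measures integrate $t^2-V$ to nonnegative numbers whose sum is zero. Both would be optimal after normalization, contradicting uniqueness. So every edge is rigid, and Step 5 applies. The stated special cases follow from Theorem 1. ∎

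### Part (e)

Write $\theta=1+\eta$ and $\rho=(\frac34\kappa|\eta|)^{2/3}$. By Theorem 1, $V(1,1)=v$.

*Upper bound.* Let $Z\in\mathbb Z^2$ have weights $\max_{|j|\le L}q^{|z-j(1,-1)|}$, and put $K=Z_1+Z_2$. On the diagonal $z_1+z_2=k$, the total weight exceeds that of $q^{|z|}$ by $2Lq^{|k|}$. Hence
$$\mathbb EK^2=v+\frac{\kappa}{2L+\coth(\varepsilon/2)}.$$
Also $\mathbb EKZ_2=\frac12\mathbb EK^2$ by symmetry, and $\mathbb EZ_2^2=L^2/3+O(L)$. So
$$V(1,1+\eta)\le\mathbb E(K+\eta Z_2)^2\le v+\frac\kappa{2L}+\frac{\eta^2L^2}3+O(|\eta|+\eta^2L).$$
Taking $L\sim(3\kappa/4\eta^2)^{1/3}$ gives $v+(1+o(1))\rho$.

*Lower bound.* Let $d(t)=\operatorname{dist}(t,\mathbb Z)$. The function $w(t)=t^2-d(t)^2-v$ is even and convex. Put $S(t)=\sum_{i\ge0}q^iw(t+i)$ for $t\ge\frac12$, and $S(t)=0$ otherwise. Since $S(\frac12)=0$, the function $S$ is convex and nonnegative, with slope $O(1+|t|)$. Moreover,
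$$w(t)=S(t)-qS(1+t)+S(-t)-qS(1-t).\tag{8}$$
For $|t|\ge\frac12$ this follows from the definition. For $|t|\le\frac12$ it is the identity $\mathbb Ew(t+G)=0$.

The function $\Phi(t)=qS(1+t)+qS(1-t)$ is even, convex and positive, and it grows quadratically. In particular, $\log\Phi$ is Lipschitz. Apply (1) to $\Phi-\mathbb E\Phi(G)$ on the tree $\mathbb Z$ rooted at $0$. Every integer-valued $K$ admissible for the steps $\pm1$ then satisfies
$$\mathbb E\Phi(K)\ge\mathbb E\Phi(G)=2\,\mathbb ES(G)=\mathbb E\big[|G|(G^2-v)\big]=\kappa.$$
Consequently, an optimal $T$ for $(1,1+\eta)$ satisfies
$$\mathbb E[\Phi(T)\mid T\bmod1]\ge(1-Cd(T))\,\kappa.\tag{9}$$

Let $\alpha$ be continuous and $1$-periodic, with $\eta\alpha'(u)=(\rho-u^2)_+/\kappa$ on $[-\frac14,\frac14]$, and linear on $[\frac14,\frac34]$. By the choice of $\rho$, its range can be taken to be $[0,1]$. Uniformly in $t$,
$$\alpha(t+\eta)-\alpha(t)\ge(\rho-d(t)^2)_+/\kappa-O(|\eta|).$$
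Apply admissibility to $(1-\alpha)S$ with step $1$, and to $\alpha S$ with step $1+\eta$. Adding the two inequalities gives
$$\mathbb E[S(T)-qS(1+T)]\ge q\,\mathbb E\big[S(1+T)(\alpha(T+\eta)-\alpha(T))\big]-O(|\eta|).$$
The same holds for $-T$. By (8) and then (9),
$$\mathbb ET^2-v\ge\mathbb E\Big[d(T)^2+\frac{\Phi(T)}\kappa\big(\rho-d(T)^2\big)_+\Big]-O(|\eta|)\ge(1-C\sqrt\rho)\,\rho-O(|\eta|).$$
The right side is $(1-o(1))\rho$. ∎

## C Proof of Theorem 3

Let $U$ be independent of $G$. For irrational $\theta$, take $U$ uniform on $[-\frac12,\frac12)$. For $\theta=s/r$, take it uniform on $r$ points with spacing $1/r$ and mean zero. The density or mass function of $G+U$ at $t$ is proportional to $q^{|k|}$, where $k$ is the integer nearest to $t$. A step changes $k$ by at most one, so $G+U$ is admissible. Its variance gives the upper bound.

Inequality (4) with $r=1$ uses only the steps $\pm1$. An optimal $T$ therefore satisfies
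$$V(1,\theta)-v\ge\mathbb E\operatorname{dist}(T,\mathbb Z)^2\ge0.$$
As $q\to1$, every weak limit of the law of $T\bmod1$ is invariant under rotation by $\theta$. For irrational $\theta$ the limit is uniform, and the expectation tends to $\frac1{12}$. For $\theta=s/r$, the limit is a mixture of uniform laws on $r$ points with spacing $1/r$ in $[-\frac12,\frac12)$. Each of these has second moment at least its variance, which is $(1-r^{-2})/12$. ∎

## D Proof of Theorem 4

Put $t(z)=z_1-\theta z_2$ and $V_0=(1+\theta^2)v$, so that
$$\sum_{z\in\mathbb Z^2}q^{|z|}\big(t(z)^2-V_0\big)=0.\tag{10}$$

*Lower bound.* Let $z^0$ attain $D=D(\sqrt q/4)$. Multiply the weights $q^{|z|}$ by $1/q$ on the quadrant $z^0+\mathbb Z_{\ge0}^2$. Edges entering the quadrant now have ratio one, so the image of the new weights under $t$ is admissible.

The added mass is $q^{D-1}/(1-q)$. After normalization, it makes the coordinates of $z-z^0$ independent, each with mean $q/(1-q)$ and variance $v/2$. Its average of $t^2-V_0$ is therefore at most
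$$\Big(\frac{\sqrt q}4+\frac q{1-q}\Big)^2-\frac v2\le-\frac q4,$$
because $\sqrt{v/2}-q/(1-q)\ge\sqrt q/2$ and $\sqrt{v/2}\ge\sqrt q$. The new total mass is at most $8/(1-q)^2$. By (10), $\Gamma\ge(1-q)q^D/32$.

*Upper bound.* Suppose $5\sqrt q<\theta$. Put $B=\{z:|z|<D(5\sqrt q)/2\}$ and $E=[-\sqrt V,\sqrt V]$. Since $V\le2v$ and $q<\frac1{25}$, the interval $E$ has length at most $5\sqrt q$. A nonzero $z$ with $|t(z)|\le5\sqrt q$ has nonzero coordinates of the same sign, so $|z|\ge D(5\sqrt q)$. Hence the intervals $E+t(z)$, for $z\in B$, are disjoint.

Let $\mu$ be optimal, so that $\mu(E)>0$. It dominates $\sum_{z\in B}q^{|z|}\tau_{t(z)}(\mu|_E)$, and the remainder lives where $t^2>V$. Since $B=-B$,
$$0=\int(t^2-V)\,d\mu\ge\mu(E)\sum_{z\in B}q^{|z|}\big(t(z)^2-V\big).$$
Combining this with (10) gives
$$\Gamma\sum_{z\in B}q^{|z|}\le\sum_{z\notin B}q^{|z|}\big(t(z)^2-V_0\big).\tag{11}$$
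There are $4k$ points of norm $k\ge1$, and $|t(z)|\le|z|$. This proves the upper bound.

*Rational $\theta$.* Let $B$ now contain one shortest $z$ for each value of $t$. For large $\varepsilon$, Theorem 1(i) and (10) show that (11) holds with equality.

Distinct points with the same value of $t$ are at distance at least $r+s$. So every $z\notin B$ has $|z|\ge N=\lceil(r+s)/2\rceil$. Write $(s,r)=z-z'$ with $|z|=N$ and $|z'|=r+s-N$. Then $t(z)=t(z')\ne0$, and one of these two points has norm $N$ and lies outside $B$. Since $V_0=O(q)$, we obtain $\Gamma\asymp q^N$.

*Irrational $\theta$.* We use three standard facts [9].

- Dirichlet's theorem gives $D(x)=O(1/x)$.
- A badly approximable $\theta$ satisfies $|i-j\theta|\ge c/j$ for all integers $i$ and $j\ge1$, so $D(x)\asymp1/x$.
- Almost every $\theta$ satisfies $|i-j\theta|\ge c_\gamma j^{-1-\gamma}$ for each $\gamma>0$, so $D(x)=x^{-1+o(1)}$.

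Substituting these into the two bounds, with $\sqrt q=e^{-\varepsilon/2}$, gives the stated rates. ∎
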